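# Sequential Multiple Comparisons with a Control under Correlated Beliefs: A log log k Approximation Threshold

Claude

*Autonomous unpublished manuscript*

We study how to spend simulation effort in deciding which of $k$ quantities exceed their standards, when the prior is normal with arbitrary covariance. The loss is the number of wrong decisions plus the sampling cost. We give a policy with closed-form decisions whose expected loss is within a factor $O(\log\log k)$ of the Bayes-optimal loss. The factor does not depend on the covariance, the noise levels or the costs. It requires standards that lie within a bounded number of prior standard deviations of the prior means, and it excludes the cost of at most one pilot sample per experiment. We then show, under a standard complexity assumption, that no efficient policy improves on the order $\log\log k$ when a sample may have several outputs. With one output per sample, a power of $\log\log k$ remains unavoidable.

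*Key words:* multiple comparisons with a control; correlated normal beliefs; sequential experimental design; level set estimation; approximation algorithms.

## 1. Introduction

In multiple comparisons with a control (MCC), an analyst pays for samples in order to decide which of $k$ quantities lie above their standards. Xie and Frazier (2013) found the Bayes-optimal fully sequential policy for independent priors. With a cost per sample, their dynamic program splits into $k$ optimal stopping problems. We ask how much of this tractability survives when one sample is informative about many comparisons.

This situation is common, as three examples show.

- In the ambulance study of Xie and Frazier, neighboring call rates give similar performance. A Gaussian process prior expresses this, and MCC becomes level set estimation.
- In the problem of Dunnett (1955), the control is itself sampled. The differences from the control are then correlated, even under an independent prior.
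- One run of a service simulation may report a performance measure for every district, each with its own requirement.

In these cases the decomposition fails, and the state of the dynamic program is a whole mean vector and covariance matrix. We therefore measure a policy by the ratio of its expected loss to that of the Bayes-optimal sequential policy. For linear normal models, under the conditions in the abstract, we determine the best ratio attainable in polynomial time: it is $\Theta(\log\log k)$. Theorem 1 gives the policy and Theorem 2 gives the matching hardness result.

The double logarithm has the same source in both theorems. Posterior standard deviations matter on only about $\log k$ dyadic scales. Each scale can carry a bounded multiple of the optimal loss, and greedy covering loses the logarithm of the number of scales. Conversely, a hard covering problem can be hidden in an instance by spreading copies of it over many scales.

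Earlier work gives guarantees of other kinds. For unrelated alternatives, Szechtman and Yücesan (2008) and Ouhamma et al. (2021) study error exponents. Frazier et al. (2009) develop a one-step policy for selection under correlated normal beliefs. For Gaussian process level sets, Bect et al. (2019) prove consistency of one-step policies, while Gotovos et al. (2013) and Shekhar and Javidi (2019) bound the error in terms of the kernel. Mason et al. (2022) nearly match a frequentist lower bound at fixed confidence. These results do not compare a policy with the Bayes-optimal one.

The closest comparisons of that kind come from active learning. Golovin and Krause (2011) require adaptive submodularity, which the misclassification loss lacks. Chen et al. (2017) allow correlated noisy tests. Their factor is polylogarithmic in the number of latent states, and that number is exponential in the dimension for a discretized normal vector. Mussmann (2026) analyzes myopic design for Bayesian linear regression, where adaptive and offline selection are equivalent.

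Several of our tools are standard: revealing information to bound a dynamic program (Brown et al. 2010), change of measure (Kaufmann et al. 2016), supermartingale measures of uncertainty (Bect et al. 2019), and dual analysis of greedy covering (Chvátal 1979). The hardness proof starts from Lund and Yannakakis (1994), with small sets as in Trevisan (2001). The main new steps are the bound across scales in Proposition 4 and the embedding in Proposition 5.

Section 2 sets out the model. Section 3 presents the policy and its guarantee, and Section 4 the limits of efficient policies. Section 5 concludes. All proofs are in the e-companion that follows the references.

## 2. Problem Formulation

An unknown vector $\theta$ has prior $\mathcal N(\mu_0,\Sigma_0)$, where $\Sigma_0$ may be singular. Comparison $j\in\{1,\dots,k\}$ concerns the margin $\ell_j(\theta)=b_j^\top\theta-d_j$, and we wish to find
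$$\mathbb B=\{j:\ell_j(\theta)\ge0\}.$$
Each margin has positive prior variance, which we may normalize to one.

There is a finite set $\mathcal X$ of experiments. A sample from $x\in\mathcal X$ costs $c_x>0$ and returns $A_x\theta+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,I)$. Any known nonsingular noise covariance can be absorbed into the matrix $A_x$.

We use the term *basic model* for the case in which $\ell_j(\theta)=\theta_j-d_j$ and experiment $j$ returns a noisy observation of $\theta_j$ alone. With diagonal $\Sigma_0$, this is the normal model of Xie and Frazier with an infinite horizon and sampling costs.

A policy chooses experiments, a stopping time and a final estimate $B$, using past observations and possibly randomization. If it takes $n_x$ samples from $x$, its expected loss is
$$\mathbb E\Big[\,|B\,\triangle\,\mathbb B|+\sum_x c_xn_x\Big].\tag{1}$$
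This is $k$ minus the expected reward of Xie and Frazier. We take ratios of losses because half of the maximum reward can be had without sampling.

Every posterior is normal, and we call its parameter $S=(\mu,\Sigma)$ a state. Let $V(S)$ be the infimum of (1) when the prior is $S$, and put $V^*=V(\mu_0,\Sigma_0)$. For a state $S$, define
$$m_j=\ell_j(\mu),\quad \sigma_j^2=b_j^\top\Sigma b_j,\quad Z_j=m_j/\sigma_j,\quad p_j=\Phi(-|Z_j|),\quad U_j=e^{-Z_j^2/4}.$$
Here $\Phi$ and $\varphi$ denote the standard normal distribution function and density. Thus $p_j$ is the probability of error if $j$ is classified now, and $U_j\ge p_j$ is a more cautious measure of uncertainty. We also define
$$u_j=\Sigma b_j/\sigma_j,\qquad r_{jx}=\|A_xu_j\|^2,\qquad q_{jx}=\min\{1,(1+Z_j^2)r_{jx}\}.$$
The last two quantities measure how much one sample from $x$ says about comparison $j$.

Two features of the prior enter our guarantee. The first is $z_0=\max_j|Z_j|$, evaluated at the prior. The second is the total cost $C_0$ of one sample from each experiment for which the prior violates
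$$A_x\Sigma A_x^\top\preceq I.\tag{2}$$
Condition (2) says that the signal in one sample is no more variable than its noise. It holds permanently once $x$ has been sampled, because that sample replaces $G=A_x\Sigma A_x^\top$ by $G(I+G)^{-1}$ and later samples only decrease $\Sigma$.

Throughout, $C$ denotes an absolute constant whose value may change between appearances.

## 3. A Near-Optimal Policy

### 3.1. Lower Bounds from Prices

We first record that free information cannot increase the optimal loss.

**PROPOSITION 1.** *Let $\theta'$ have the prior distribution. Suppose its conditional distribution given a sigma-algebra $\mathcal G$ is normal with state $S'$. If a nonnegative random variable $Y$ satisfies $Y\le V(S')$ almost surely, then $\mathbb EY\le V^*$.*

Next, let each comparison offer a price $\lambda_j$ for information. If no experiment collects more than its cost, the prices bound the loss of every sequential policy from below. This takes the place of the exact decomposition available under independence.

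**PROPOSITION 2.** *Let $S$ be a state and $J$ a set of comparisons with $\sigma_j>0$.*

*(a) If $0\le\lambda_j\le1$ and $\sum_{j\in J}\lambda_jr_{jx}\le c_x$ for all $x$, then*
$$\sum_{j\in J:\,|Z_j|\le1}\sqrt{\lambda_j}\le25\,V(S).$$

*(b) If $0\le\lambda_j\le p_j$ and $\sum_{j\in J}\lambda_jq_{jx}\le c_x$ for all $x$, then*
$$\sum_{j\in J}\lambda_j\le25\,V(S).$$

The square root in (a) reflects the order $\sqrt c$ of the Bayes risk of a single sequential test without an indifference zone (Lai 1988). Part (b) has no square root, but it applies at any distance from the standard.

### 3.2. The Policy

The same coefficients $q_{jx}$ describe the progress made by a sample.

**PROPOSITION 3.** *If (2) holds for $x$, then $r_{jx}\le q_{jx}$. Moreover, the expected value of $U_j$ after one sample from $x$ is at most $(1-q_{jx}/17)\,U_j$.*

Let $K$ be the smallest power of two that is at least $e^{3z_0^2}(\log_2 2k)^2$. The policy has three steps. All quantities are recomputed from the posterior after each sample.

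**Step 0.** Take one sample from each experiment for which the prior violates (2).

**Step 1.** While $\max_x c_x^{-1}\sum_{j=1}^kU_jq_{jx}>K$, sample an experiment attaining the maximum.

**Step 2.** Set $J=\{1,\dots,k\}$. For $\gamma=K,K/2,\dots,1$ in turn:

- While some $x$ satisfies $\sum_{j\in J}\min\{p_j,U_j/\gamma\}\,q_{jx}>c_x$, sample such an $x$.
- Then classify each $j\in J$ with $p_j\le U_j/\gamma$ by the sign of $m_j$, and remove it from $J$.

Every remaining comparison is classified at $\gamma=1$. A decision needs only a normal posterior update and evaluations of elementary functions and $\Phi$.

### 3.3. Performance

Propositions 1–3 show that each value of $\gamma$ after the first adds $O(V^*)$ to the loss. The difficulty is to show that $K$ can be as small as we have chosen it. This is the purpose of the following result.

**PROPOSITION 4.** *Let $S$ be the posterior at an almost surely finite stopping time of any policy, and let $\gamma\ge1$. Suppose that, almost surely, $\sum_jU_jr_{jx}\le\gamma c_x$ for all $x$. Then*
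$$\mathbb E\sum_jU_j\le C\,e^{3z_0^2/2}\sqrt\gamma\,\log_2(2k)\,V^*.$$

Proposition 2(a) alone sees only comparisons with $|Z_j|\le1$. To reach the others, we perturb $\theta$ by an Ornstein–Uhlenbeck step, which preserves the prior. The perturbation has a controlled chance of bringing any comparison with $\sigma_j$ of a given order back to its standard. One perturbation is needed per scale, and all but $O(\log k)$ scales are negligible.

**THEOREM 1.** *For every instance, the expected loss of the policy in Section 3.2 is at most*
$$C_0+C\big(1+z_0^2+\log\log(k+2)\big)\,V^*.$$

The factor does not depend on $\Sigma_0$ except through $z_0$, nor on the dimension of $\theta$, the experiments or the costs. The theorem covers all three examples in Section 1. For instance, a sampled control corresponds to $\ell_j(\theta)=\theta_j-\theta_0$, and equal prior means then give $z_0=0$.

## 4. Limits of Efficient Policies

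Call a policy *efficient* if one algorithm, possibly randomized, computes each decision in time polynomial in the size of the instance and the number of observations so far.

A comparison far from its standard can usually be settled by a single sample. Settling many such comparisons cheaply is therefore a set cover problem. When $z_0\le1$, no comparison is far from its standard at the outset. Our construction makes such comparisons appear once one cheap parameter has been learned.

**PROPOSITION 5.** *Let $\mathcal F$ be a family of sets of size at most $m$ with union $E$. Let $t^*$ be the size of a smallest cover of $E$, and let $t\ge|E|/m$ be an integer. Either let $f=1$ (the vector variant), or let $f$ be the largest number of sets containing one element (the scalar variant).*

*One can construct a number $\Delta>0$ and an MCC instance with $z_0\le1$ and $C_0=0$ such that*
$$V^*\ge\frac{\Delta}{24}\min\{t^*,mt\},\qquad\text{and}\qquad V^*\le16\Delta t\ \text{ if }t^*\le t.$$
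*In the scalar variant, every experiment has one output. The construction time, $1/\Delta$ and $1/\min_xc_x$ are polynomial in $|E|$, $|\mathcal F|$, $t$ and $\exp((2mf)^{Cf})$.*

**THEOREM 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log\log n)})$. There is a $\delta>0$ such that the following hold, even among instances with $z_0\le1$, $C_0=0$ and $k$ sufficiently large.*

*(a) No efficient policy always has expected loss at most $\delta(\log\log k)\,V^*$.*

*(b) In the basic model, no efficient policy always has expected loss at most $(\log\log k)^\delta\,V^*$.*

*Under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no efficient policy attains a constant ratio in the basic model.*

Part (a) matches Theorem 1 up to a constant factor. Part (b) shows that allowing correlation, with no other change to the model of Xie and Frazier, already rules out a constant ratio.

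## 5. Conclusions

Under correlated normal beliefs, Bayes-optimal MCC can no longer be computed efficiently, but it can be approximated within a factor that grows extremely slowly. For bounded $z_0$, and apart from pilot samples, the best efficient ratio is $\Theta(\log\log k)$.

We have not tuned the constants, which are large, and we report no numerical results. We treat sampling costs and not the geometric horizon. In the basic model, the best ratio lies between $(\log\log k)^\delta$ and $O(\log\log k)$, and its exact order remains open.

# Mathematical Proofs

## EC.1. Proof of Proposition 1

For a policy $\pi$, let $L_\pi(\vartheta)$ be its expected loss when the parameter equals $\vartheta$. The same decision rules can be used under any prior, so $V(S')\le\mathbb E[L_\pi(\theta')\mid\mathcal G]$. Hence $\mathbb EY\le\mathbb EL_\pi(\theta')$. The infimum of the right side over $\pi$ is $V^*$. ∎

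## EC.2. Proof of Proposition 2

### EC.2.1. Preparatory Material

Fix a state, a comparison $j$ and a policy with finite expected cost. The variable $\xi=(\ell_j(\theta)-m_j)/\sigma_j$ is standard normal and independent of $\theta-u_j\xi$. Let $P_v$ be the distribution of the run given $\xi=v$, and put $T(v)=\sum_xr_{jx}\mathbb E_v[n_x]$.

Condition on $\theta-u_j\xi$. Changing $\xi$ from $v$ to $v'$ shifts the mean of a sample from $x$ by $(v'-v)A_xu_j$. The chain rule for relative entropy, followed by data processing, gives $\mathrm{KL}(P_v\|P_{v'})\le(v-v')^2T(v)/2$. By Pinsker's inequality,
$$\|P_v-P_{v'}\|_{\mathrm{TV}}\le\tfrac12|v-v'|\sqrt{T(v)}.\tag{EC.1}$$

We also use the following bounds, valid for $z\ge0$:
$$\mathbb E[\xi^2\mid\xi\ge-z]=1-\frac{z\varphi(z)}{\Phi(z)}\le1,\qquad \mathbb E[\xi^2\mid\xi<-z]=1+\frac{z\varphi(z)}{\Phi(-z)}\le2+z^2.\tag{EC.2}$$

### EC.2.2. Main Proof

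Let $e_j$ be the probability that the policy misclassifies $j$. Put $T_j=\sum_xr_{jx}\mathbb En_x$ and $Q_j=\sum_xq_{jx}\mathbb En_x$. By the price constraints, the expected loss is at least $\sum_{j\in J}(e_j+\lambda_jT_j)$ in (a), and at least $\sum_{j\in J}(e_j+\lambda_jQ_j)$ in (b). We bound each summand.

*(a)* Suppose $|Z_j|\le1$, and let $e(v)$ be the error probability given $\xi=v$. For $0<s<\sqrt{\lambda_j}$, the points $v=-Z_j+s$ and $v'=-Z_j-s$ have different correct answers. By (EC.1),
$$1\le e(v)+e(v')+\sqrt{\lambda_jT(v)}\le e(v)+e(v')+\tfrac14+\lambda_jT(v).$$
Both points lie in $[-2,2]$. Integrating over $s$ gives
$$e_j+\lambda_jT_j\ge\tfrac34\varphi(2)\sqrt{\lambda_j}\ge\sqrt{\lambda_j}/25.$$

*(b)* By symmetry assume $Z_j\ge0$. Let $v$ and $v'$ be independent standard normals, conditioned on $v\ge-Z_j$ and $v'<-Z_j$. Let $h(v)$ be the probability of answering "below" given $\xi=v$. Since $p_j\le1/2$,
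$$e_j=(1-p_j)\,\mathbb Eh(v)+p_j\big(1-\mathbb Eh(v')\big)\ge p_j\big(1-\mathbb E[h(v')-h(v)]\big).$$

Call $x$ *strong* if $q_{jx}=1$, and interrupt the run just before its first strong sample. Apply (EC.1) to the interrupted run and the event that it is interrupted or answers "below". This gives
$$h(v')-h(v)\le\sum_{x\text{ strong}}\mathbb E_v[n_x]+\tfrac12|v-v'|\Big(\sum_{x\text{ not strong}}r_{jx}\mathbb E_v[n_x]\Big)^{1/2}.$$
The average of $\mathbb E_v[n_x]$ over $v$ is at most $2\mathbb En_x$. By (EC.2), $\mathbb E(v-v')^2\le6(1+Z_j^2)$. The Cauchy–Schwarz inequality therefore yields
$$\mathbb E[h(v')-h(v)]\le2Q_j+\sqrt{3Q_j}.$$
If $Q_j\le1/25$, the right side is below $1/2$, so $e_j\ge p_j/2\ge\lambda_j/2$. Otherwise $\lambda_jQ_j\ge\lambda_j/25$. In both cases $e_j+\lambda_jQ_j\ge\lambda_j/25$.

Summing over $j$ and taking the infimum over policies proves both parts. ∎

## EC.3. Proof of Proposition 3

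The Cauchy–Schwarz inequality gives $u_ju_j^\top\preceq\Sigma$. Thus (2) implies $r_{jx}\le1$, and so $r_{jx}\le q_{jx}$.

For $\ell\sim\mathcal N(m,\sigma^2)$ and $s>0$,
$$\mathbb E\,e^{-\ell^2/(2s^2)}=\frac{s}{\sqrt{\sigma^2+s^2}}\exp\Big(-\frac{m^2}{2(\sigma^2+s^2)}\Big).\tag{EC.3}$$
Taking $s=\sigma_j$ shows that $U_j$ is the posterior expectation of $\sqrt2\,e^{-\ell_j(\theta)^2/(2\sigma_j^2)}$.

A sample from $x$ multiplies $\sigma_j^2$ by the nonrandom factor $1-\kappa$, where
$$\kappa=(A_xu_j)^\top(I+A_x\Sigma A_x^\top)^{-1}A_xu_j\in[r_{jx}/2,\,1).$$
By the tower property and (EC.3), the expected new value of $U_j$ is
$$\sqrt{\frac{1-\kappa}{1-\kappa/2}}\exp\Big(-\frac{Z_j^2}{4-2\kappa}\Big)\le U_j\exp\Big(-\frac\kappa4-\frac{\kappa Z_j^2}8\Big)\le U_je^{-q_{jx}/16}.$$
Finally, $e^{-q/16}\le1-q/17$ for $0\le q\le1$. ∎

## EC.4. Proof of Proposition 4

Put $\lambda_j=U_j/\gamma$. These prices satisfy the hypotheses of Proposition 2(a) at $S$. Write $\bar z_j=\ell_j(\mu_0)$, so that $|\bar z_j|\le z_0$. For $s\in\{1,\frac12,\frac14,\dots\}$, define
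$$W(s)=\mathbb E\sum_jU_j\mathbf 1\{s/2<\sigma_j\le s\}.$$
Since $0<\sigma_j\le1$, we must bound $\sum_sW(s)$. Let $\Gamma=Ce^{3z_0^2/2}\sqrt\gamma\,V^*$, with $C$ large enough for the two claims below.

*Claim 1: $W(s)\le\Gamma$ for every $s$.*

Let $\zeta\sim\mathcal N(0,\Sigma_0)$ be independent of $\theta$ and of the run. Set
$$\rho=(1+16s^2)^{-1/2},\qquad \theta'=\mu_0+\rho(\theta-\mu_0+4s\zeta).$$
Then $\theta'$ has the prior distribution. Given $(S,\zeta)$, it is normal with a state $S'$ whose covariance is $\rho^2\Sigma$. In that state,
$$r'_{jx}=\rho^2r_{jx}\le r_{jx},\qquad Z_j'=\frac{m_j+(\rho^{-1}-1)\bar z_j+4s\,b_j^\top\zeta}{\sigma_j}.$$
The prices $\lambda_j$ thus remain feasible at $S'$. Propositions 1 and 2(a) give
$$\mathbb E\sum_j\sqrt{U_j/\gamma}\;\mathbb P\{|Z'_j|\le1\mid S\}\le25V^*.\tag{EC.4}$$

Suppose $s/2<\sigma_j\le s$. The event $|Z_j'|\le1$ says that the standard normal $b_j^\top\zeta$ lies in an interval of length $\sigma_j/(2s)>1/4$. Since $0\le\rho^{-1}-1\le4s$, every point of this interval has absolute value at most $(|Z_j|+1)/4+z_0$. Hence
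$$\mathbb P\{|Z'_j|\le1\mid S\}\ge\tfrac14\varphi\Big(\frac{|Z_j|}4+\frac14+z_0\Big)\ge C^{-1}e^{-3z_0^2/2}e^{-3Z_j^2/32}\ge C^{-1}e^{-3z_0^2/2}\sqrt{U_j}.$$
Substituting in (EC.4) proves the claim.

*Claim 2: almost surely, $U_j\le\Gamma^2/\sigma_j^2$ for every $j$.*

Fix $j$ and a realization of $S$ satisfying the hypothesis. Since $u_ju_j^\top\preceq\Sigma\preceq\Sigma_0$, the prior is a mixture of the states
$$S'=(\nu,\ u_ju_j^\top/4),\qquad\nu\sim\mathcal N(\mu_0,\ \Sigma_0-u_ju_j^\top/4).$$
In each of them, $\sigma_j'=\sigma_j/2$ and $r'_{jx}=r_{jx}/4$. The variable $\ell_j(\nu)$ is normal with mean $\bar z_j$ and variance in $[3/4,1]$. Therefore
$$\mathbb P\{|Z_j'|\le1\}\ge\frac{\sigma_j}{\sqrt{2\pi}}\,e^{-\frac23(z_0+1/2)^2}\ge C^{-1}\sigma_je^{-3z_0^2/2}.$$
Propositions 1 and 2(a), with $J=\{j\}$, give $\sigma_j\sqrt{U_j/\gamma}\le Ce^{3z_0^2/2}V^*$. This proves the claim.

*Summing the scales.* By (EC.3), $U_j^{1/4}$ is the posterior expectation of $\sqrt{8/7}\,e^{-\ell_j(\theta)^2/(14\sigma_j^2)}$. Applying (EC.3) again, now under the prior,
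$$\mathbb E\big[U_j^{1/4}\mathbf 1\{\sigma_j\le s\}\big]\le\sqrt{8/7}\;\mathbb Ee^{-\ell_j(\theta)^2/(14s^2)}\le3s.$$
We always have $U_j\le U_j^{1/4}$. When $\sigma_j>s/2$, Claim 2 also gives $U_j\le(2\Gamma/s)^{3/2}U_j^{1/4}$. Together with Claim 1, this yields
$$W(s)\le\min\big\{3ks,\ \Gamma,\ 9k\Gamma^{3/2}s^{-1/2}\big\}.$$
Use the first bound for $s\le\Gamma/k$ and the third for $s\ge k^2\Gamma$. The two geometric series sum to at most $6\Gamma$ and $31\Gamma$. At most $3\log_2k+1$ values of $s$ remain, and each contributes at most $\Gamma$. ∎

## EC.5. Proof of Theorem 1

Step 0 costs $C_0$, and afterward (2) holds for every experiment.

We use one observation repeatedly. Consider a stretch of the run between two stopping times, during which $J$ is unchanged and each chosen experiment satisfies $\sum_{j\in J}U_jq_{jx}>\gamma c_x$. By Proposition 3, each sample lowers the nonnegative quantity $\sum_{j\in J}U_j$ by at least $\gamma c_x/17$ in conditional expectation. Summing and using monotone convergence,
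$$\mathbb E[\text{cost of the stretch}]\le\frac{17}\gamma\,\mathbb E\Big[\sum_{j\in J}U_j\text{ at its start}\Big].\tag{EC.5}$$
In particular, the stretch ends almost surely.

*Step 1.* For $\gamma\in\{K,2K,4K,\dots\}$, let $\tau_\gamma$ be the first time in Step 1 at which $\max_xc_x^{-1}\sum_jU_jq_{jx}\le\gamma$. For $\gamma\ge k/\min_xc_x$, this is the start of Step 1. Since $r_{jx}\le q_{jx}$, Proposition 4 and the choice of $K$ give
$$\mathbb E\Big[\sum_jU_j\text{ at }\tau_\gamma\Big]\le C\sqrt{K\gamma}\;V^*.$$
By (EC.5), the expected cost between $\tau_{2\gamma}$ and $\tau_\gamma$ is at most $C\sqrt{K/\gamma}\,V^*$. Summing over $\gamma$, Step 1 has expected cost at most $CV^*$. It ends with $\mathbb E\sum_jU_j\le CKV^*$.

*Step 2.* Each sample taken at level $\gamma$ satisfies the condition for (EC.5). The level $\gamma=K$ therefore has expected sampling cost at most $CV^*$.

When sampling at level $\gamma$ ends, the prices $\min\{p_j,U_j/\gamma\}$ for $j\in J$ satisfy Proposition 2(b). By Proposition 1,
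$$\mathbb E\Big[\sum_{j\text{ removed at level }\gamma}p_j+\frac1\gamma\sum_{j\text{ retained}}U_j\Big]\le25V^*.$$
So the comparisons classified at this level contribute at most $25V^*$ expected errors. By (EC.5), the next level, $\gamma/2$, has expected sampling cost at most $850V^*$.

The total expected loss is at most $C_0+CV^*+875(1+\log_2K)V^*$. The definition of $K$ completes the proof. ∎

## EC.6. Proof of Proposition 5

### EC.6.1. The Construction

Define an index set $I$, with subsets $I_e$ for $e\in E$ and $I_F$ for $F\in\mathcal F$, as follows.

- In the vector variant, $I=E$, $I_e=\{e\}$ and $I_F=F$.
- In the scalar variant, $I=\mathcal F$, $I_e=\{F:e\in F\}$ and $I_F=\{F\}$.

In both variants, $1\le|I_e|\le f$, every index in $I_e$ lies in some $I_F$, and $I_e$ meets $I_F$ exactly when $e\in F$.

*Parameters.* Let $C_1$ be a sufficiently large absolute constant, and let $R=1000f$. Choose $w$, an integer power of two, so that $g=Rw^2$ lies between $C_1\ln(2mf)$ and $4C_1\ln(2mf)$. Put $a=Rw$, so that $aw=g$ and $a^2=1000fg$. Set
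$$M=\lceil e^{2a^2}\rceil,\qquad L=M^2,\qquad\epsilon_l=(2R+8)^{-l}\quad(1\le l\le L).$$
Let $p=\Phi(-a-4w)$, choose a rational $c\in[p/2,p]$, and put $\Delta=Lc$. The bound $\Phi(-z)\ge\varphi(z)/(1+z)$ gives, for large $C_1$,
$$c\ge e^{-a^2/2-5g}.\tag{EC.6}$$

*Unknowns and comparisons.* A *block* is a pair $(l,i)$, with a level $1\le l\le L$ and an integer $|i|\le1/\epsilon_l$. The unknown vector consists of a scalar $\omega$ and a separate family $(\zeta_\nu)_{\nu\in I}$ for each block. All of these are independent standard normals.

Within a block, put $\eta_e=|I_e|^{-1/2}\sum_{\nu\in I_e}\zeta_\nu$. The block has one comparison for each $e\in E$, with margin
$$\omega-i\epsilon_l+\frac{\epsilon_l}w\eta_e=\frac{\epsilon_l}w(D+\eta_e),\qquad\text{where } D=w\Big(\frac\omega{\epsilon_l}-i\Big).$$
Each margin has prior mean in $[-1,1]$ and prior variance at least one, so $z_0\le1$.

*Experiments.* There are three kinds, all with unit noise.

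1. One experiment observes $\omega$ at cost $c/M_0$, where $M_0=\lceil2(kw/(c\epsilon_L))^2\rceil$.
2. For each block and each $F\in\mathcal F$, a *set experiment* observes $(\zeta_\nu)_{\nu\in I_F}$ at cost $c$.
3. For each $\omega'\in\epsilon_L\mathbb Z\cap[-2,2]$, the *window* of $\omega'$ consists of the blocks with $|\omega'/\epsilon_l-i|\le R+1$. Let $H$ be the smallest power of two that is at least $(2R+3)L|I|$. Assign the variables in a nonempty window to distinct columns of a Hadamard matrix of order $H$. Each row defines a *window experiment*. It observes the corresponding signed sum divided by $\sqrt H$, at cost $Mct/H$.

Every experiment satisfies (2), so $C_0=0$. By orthogonality, one pass through the rows of a window yields an observation of each of its variables with independent unit noise. Since $L\le(2mf)^{Cf}$, the stated size bounds hold.

### EC.6.2. The Upper Bound

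Suppose $t^*\le t$. We first describe a policy that is told $\omega$. It treats a block according to the value of $|D|$. Below, $N$ denotes an independent standard normal.

*Near blocks, $|D|\le a$.* These exist only if $|\omega|\le2$, and there are at most $2R+1$ per level. All of them lie in the window of the grid point nearest to $\omega$.

Make $M$ passes through that window, at total cost $Lct$. This gives estimates $\hat\eta_e$ with noise variance $1/M$. Answer by the sign of $D+\hat\eta_e$. An error requires $|D+\eta_e|\le|N|/\sqrt M$, which has probability at most $M^{-1/2}\le e^{-a^2}$.

*Middle blocks, $a<|D|\le a+6w$.* There are at most $12$ per level. In each, sample every set of a smallest cover once, at cost at most $ct$.

For each $e$, this provides an observation $y$ of some variable in $I_e$. Flag $e$ if $|y|\ge a/(2\sqrt f)$. If $e$ is not flagged, answer by the sign of $D$. If it is flagged, observe each variable in $I_e$ a further $M'=\lceil e^{20g}\rceil$ times. Then answer by the sign of $D+\hat\eta_e$, using only these new observations. Three contributions remain.

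- Since $y\sim\mathcal N(0,2)$, a flag has probability at most $e^{-a^2/(16f)}\le e^{-62g}$. The expected cost of the further samples is at most $cfM'e^{-62g}$.
- An unflagged error requires $|\eta_e|\ge a$. The variable $y-|I_e|^{-1/2}\eta_e$ is independent of $\eta_e$ and has variance at most $2$, and it must then exceed $a/(2\sqrt f)$ in absolute value. Such an error has probability at most $e^{-a^2/2-62g}$.
- A flagged error requires $|D+\eta_e|\le|N|/\sqrt{M'}$. Since $|D|\le2a\le\sqrt{M'}$, it has probability at most
$$\mathbb E\Big[\frac{2|N|}{\sqrt{M'}}\,\varphi(D)\,e^{|D||N|/\sqrt{M'}}\Big]\le Ce^{-a^2/2-10g}.$$

*Far blocks, $|D|>a+6w$.* Answer by the sign of $D$. For $z,s\ge0$ we have $\Phi(-z-s)\le e^{-zs}\Phi(-z)$. For one element and one level, the expected number of errors in far blocks is thus at most $2p\sum_{i\ge2}e^{-ig}\le8ce^{-2g}$.

Fix an element and a level. By (EC.6), the errors and the further samples together contribute at most $Cce^{-2g}\le c/m$. Since $|E|\le mt$, the total expected loss is at most
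$$Lct+12Lct+L|E|c/m\le14\Delta t.$$

Now remove the knowledge of $\omega$. Sample $\omega$ a total of $M_0$ times, at cost $c$, and draw $\tilde\omega$ from its posterior. Run the policy above with $\tilde\omega$ in place of $\omega$. The pair $(\tilde\omega,\zeta)$ has the prior distribution, and the remaining experiments do not involve $\omega$. So the bound $14\Delta t$ holds for the margins computed with $\tilde\omega$.

A given margin changes sign between $\omega$ and $\tilde\omega$ with probability at most
$$(w/\epsilon_L)\,\mathbb E|\omega-\tilde\omega|\le(w/\epsilon_L)\sqrt{2/M_0}\le c/k.$$
Hence $V^*\le14\Delta t+2c\le16\Delta t$.

### EC.6.3. The Lower Bound

Put $T=\min\{t^*,mt\}$, and note that $T\ge|E|/m$. Fix a policy with finite expected cost. Condition throughout on a value $\omega\in[-1/2,1/2]$. This interval has prior probability greater than $1/3$.

At each level there is a *critical block*, for which $\omega/\epsilon_l-i\in[R+3,R+4)$. It has $0<D\le2a$ and $\Phi(-D)\ge c$. If the window of $\omega'$ contains the critical block of level $l$, then
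$$2\epsilon_l\le\omega-\omega'\le(2R+5)\epsilon_l.$$
These ranges are disjoint for different levels, so no experiment involves two critical blocks.

Charge to each critical block its errors and the cost of all samples that involve it. It suffices to show that each expected charge is at least $cT/8$, since then $V^*\ge LcT/24$.

Fix a critical block. Halt the run just before the cost charged to this block would exceed $cT/2$. If halting has probability at least $1/2$, the expected charge of the original policy is at least $cT/4$. Suppose instead that halting has probability below $1/2$.

Let $G_e$ be the event that the run finishes without being halted and without sampling, in this block, any set containing $e$. A run that is not halted samples at most $T/2$ sets in the block. It therefore leaves at least $t^*-T/2\ge T/2$ elements uncovered. Thus
$$\sum_e\mathbb P(G_e)\ge T/4.\tag{EC.7}$$

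Fix $e$, and also interrupt the run just before it samples a set containing $e$ in this block. Only window experiments can then depend on $\eta_e$. At most $(cT/2)/(Mct/H)\le mH/M$ window samples involve the block, and each has coefficient $r\le f/H$ for this comparison. By (EC.1), the distributions of the interrupted run under $\eta_e=v$ and $\eta_e=v'$ differ in total variation by at most $\frac12|v-v'|\sqrt{mf/M}$.

Let $\alpha(v)$ be the probability, given $\eta_e=v$, that $G_e$ occurs and the answer for $e$ is "above". Define $\beta(v)$ likewise for "below". Let $v^-$ and $v^+$ be standard normals conditioned on $v^-<-D$ and $v^+\ge-D$. Both conditioning events have probability at least $c$, so the error probability for $e$ is at least
$$c\big(\mathbb E\alpha(v^-)+\mathbb E\beta(v^+)\big).$$
For an independent standard normal $N$, we have $\mathbb E\alpha(N)+\mathbb E\beta(N)=\mathbb P(G_e)$. By (EC.2), $\mathbb E|v^--N|+\mathbb E|v^+-N|\le4a$. The error probability is therefore at least
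$$c\Big(\mathbb P(G_e)-2a\sqrt{mf/M}\Big)\ge c\Big(\mathbb P(G_e)-\frac1{8m}\Big).$$
Summing over $e$ and using (EC.7), the expected number of errors in the block is at least $c(T/4-T/8)=cT/8$. ∎

## EC.7. Proof of Theorem 2

### EC.7.1. Preparatory Material

We use the following consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998); see Williamson and Shmoys (2011, Section 16.4).

For any integer $h\ge2$, a 3SAT formula of size $n$ can be transformed in time $n^{O(\log h)}$ into a *label cover* instance. This is a regular bipartite graph of degree $\Lambda\le h^{O(1)}$, with at most $q\le h^{O(1)}$ labels on each side. Each edge carries a map from left labels to right labels, and it is satisfied if this map sends the label of its left end to that of its right end. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $1/h^2$ of them.

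The next lemma is the reduction of Lund and Yannakakis (1994). We include it to keep track of the set sizes.

**LEMMA EC.1.** *In time $n^{O(\log h)}2^{O(h\log h)}$, one can produce $E,\mathcal F,m,t$ as in Proposition 5, with $h\le m\le2^{O(h)}$ and each element in at most $h^{O(1)}$ sets. If the formula is satisfiable, then $t^*\le t$. Otherwise, $t^*>ht/8$.*

*Proof.* Choose $\mathcal U\subseteq\{0,1\}^q$ so that every assignment to at most $h$ coordinates occurs in some member. A union bound over random strings shows that $O(2^hh\log 2q)$ members suffice. The method of conditional expectations finds them in time $(2q)^{O(h)}$.

The elements are the pairs of an edge and a string in $\mathcal U$. There is one set for each vertex and label. For a right vertex, the set contains the incident pairs whose string has a $1$ at that label. For a left vertex, it contains the incident pairs whose string has a $0$ at the image of that label under the edge's map.

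Let $t$ be the number of vertices and $m=\max\{h,\Lambda|\mathcal U|\}$. Then $|E|\le mt$, and each element lies in between $1$ and $2q$ sets. A labeling that satisfies every edge gives a cover of size $t$.

Conversely, consider a cover of size at most $ht/8$. At most $t/4$ vertices contribute more than $h/2$ sets. By regularity, at least half of the edges avoid these vertices. On each such edge, some chosen left label maps to a chosen right label, since otherwise a string in $\mathcal U$ would be uncovered.

Give each vertex a uniformly random one of its chosen labels, or any label if it has none. The expected fraction of satisfied edges is at least $2/h^2$, so the formula is satisfiable. ∎

### EC.7.2. Main Proof

Apply Proposition 5 to the output of Lemma EC.1. A satisfiable formula gives $V^*\le16\Delta t$, and an unsatisfiable one gives $V^*\ge\Delta ht/192$.

The scalar variant can be placed in the basic model. Let $N_0=\lceil|\mathcal X|/\Delta\rceil$, and create two kinds of alternatives.

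- Each experiment becomes an alternative whose mean is its signal, with standard zero, unit noise and cost $N_0c_x$.
- Each comparison becomes $N_0$ perfectly correlated alternatives. Their noise variance is at least their prior variance. Their sampling cost equals the total number of alternatives, so stopping is never worse than sampling one of them.

This keeps $z_0\le1$ and $C_0=0$. The new optimal loss lies between $N_0V^*$ and $N_0V^*+|\mathcal X|$. After replacing $\Delta$ by $N_0\Delta$ in this case, the two bounds are $17\Delta t$ and $\Delta ht/192$ in either variant.

Suppose an efficient policy has ratio at most $h/20000$ on these instances. Modify it to stop, with arbitrary answers, whenever its next sample would raise its total cost above $k$. This at most doubles its loss, and it bounds the loss by $2k$ and the number of samples by $k/\min_xc_x$.

The modified policy has expected loss at most $\Delta ht/500$ in the satisfiable case, and at least $\Delta ht/192$ otherwise. By Hoeffding's inequality, a number of simulated runs polynomial in $k/\Delta$ distinguishes the two cases. The policy reads polynomially many bits, so the normal variables can be simulated with negligible error. We have thus decided 3SAT in randomized time
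$$n^{O(\log h)}\,2^{O(h\log h)}\exp\big((2mf)^{Cf}\big).$$

For constant $h$, this time is polynomial. That proves the last assertion of the theorem.

In the vector variant, $(2mf)^{Cf}\le2^{O(h)}$, so we may take $h=\lfloor\delta_1\log\log n\rfloor$ for a small $\delta_1>0$. In the scalar variant, $(2mf)^{Cf}\le\exp(h^{O(1)})$, so we may take $h=\lfloor(\log\log n)^{\delta_1}\rfloor$. In both variants, the running time and $k$ are at most $n^{O(\log\log\log n)}$, and $k\to\infty$ as $n\to\infty$. Hence $\log\log k\le2\log\log n$ for large $n$.

For sufficiently small $\delta$, the ratios in (a) and (b) are then at most $h/20000$. This contradicts the complexity assumption. ∎
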